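# Optimal Consumption of Many Goods with Intertemporal Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an investor with Hindy–Huang–Kreps preferences over several goods, where the satisfaction from each good decays at its own rate. Felicity is a power of a Cobb–Douglas index, the horizon is infinite, and markets are complete. All prices respond in the same direction to one Lévy process with exponential moments; if risk aversion exceeds one, these responses must not differ too much. For zero initial satisfaction, we solve this singular control problem in closed form for any number of goods, even a continuum. The logarithm of each optimal level of satisfaction is an integral along the concave majorant of the Lévy path. The purchase times of the durable goods are nested, and the problem is well–posed exactly when its time–additive counterpart is. For finitely many durable goods with a common price, the closed form extends to suitably ordered positive initial levels.

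*AMS subject classification.* Primary 93E20; secondary 60G51, 91G10

*JEL subject classification.* D15

*Key words and phrases.* Hindy–Huang–Kreps preferences, durable goods, multidimensional singular control, Lévy processes, concave majorant

# Introduction

In the model of Hindy, Huang, and Kreps (1992), an agent draws utility from a *level of satisfaction*, an average of past consumption which decays at some rate $\beta$. Hindy and Huang (1993) found the optimal plan for such an agent in a Brownian market. Bank and Riedel (2001) found it when prices are driven by a Lévy process $X$. Their agent consumes whenever $X$, corrected by a linear drift, reaches a new maximum, and the price of this plan is given by a Wiener–Hopf factor.

These results concern a single good. Yet the satisfaction from a meal lasts for hours, that from a coat for years, and that from a house for decades. It is natural to ask what becomes of the explicit solution when the agent consumes all of these goods. Unless felicity is additive across goods, each purchase changes the marginal value of all the other goods. Since the rates of decay differ, the levels of satisfaction do not stay in fixed proportions, and they cannot be merged into one composite good. One faces a singular control problem with as many interacting controls as there are goods.

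The aim of this paper is to solve that problem for the felicity $e^{-\delta t}\langle Y\rangle^\alpha/\alpha$, where $\langle Y\rangle$ is a weighted geometric mean of the levels $Y_i$. We allow any set of goods, including perishable ones. Each good may have its own positive exposure to $X$, subject to a bound on the dispersion of these exposures when $\alpha<0$ (Assumption 1). Let $\Gamma_t$ denote the least concave majorant of $X$ on $[0,t]$. If the agent starts with zero satisfaction and the problem is well–posed, then the optimal levels are

$$Y_i^*(t)=Y_i^*(0)\exp\left(\int_0^t g_i(\Gamma_t'(s))\,ds\right).$$

Here $g_i(c)$ is the growth rate which the agent would choose if $X$ were a straight line with slope $c$; it is obtained from one scalar equation. The initial levels and the indirect utility are explicit integrals over the one–dimensional distributions of $X$ (Theorem 3.1). Thus one good uses a single supporting line of the path, whereas a continuum of goods uses a continuum of them.

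The formula assigns to each durable good a *critical slope* $c_i$, and the good is bought when $X(t)-c_it$ reaches a new maximum. Hence the purchase times are nested. With a common price, a purchase of one good is always accompanied by purchases of all less durable ones. The same agent may consume some goods at rates, buy others only in gulps, and eventually abandon the most durable ones.

Let us relate this to earlier work. For a single control, the approach of Bank and Riedel (2001) has been developed by Bank and El Karoui (2004), Riedel and Su (2011), Ferrari and Salminen (2016), and Bank and Kauppila (2017). Detemple and Giannikos (1996) combine one durable with one perishable good. Chiarolla, Ferrari, and Riedel (2013) and Federico, Ferrari, Riedel, and Röckner (2021) give explicit solutions with many controls when profits are additive across firms or locations. Closest to our problem are Dixit (1997) and Eberly and Van Mieghem (1997). They study interacting factors of production and obtain a hierarchy of adjustments which is produced by adjustment costs. We are not aware of an earlier closed–form solution for two or more interacting stocks with different finite rates of decay, even when $X$ is a Brownian motion.

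Our verification follows the Kuhn–Tucker argument of Bank and Riedel (2001). What makes it work for many goods is a pathwise property of integrals along the concave majorant (Lemma 2.2). The constants come from the Poisson description of the majorant due to Pitman and Uribe Bravo (2012) and González Cázares and Mijatović (2022). For finitely many goods, the optimally controlled system resembles the tandem fluid networks of Kella and Whitt (1992). Our product formulae are counterparts of the quasi–product forms which Dębicki, Dieker, and Rolski (2007) derive for such networks from ordered suprema.

The paper is organized as follows. Section 1 sets up the model, and Section 2 constructs the candidate plan. Section 3 proves its optimality, settles well–posedness, and describes the pattern of purchases. Section 4 treats finitely many goods, including positive initial satisfaction and two case studies.

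# 1 Formulation of the Problem

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. Let $X$ be a non–deterministic $\mathbb F$–Lévy process with $\mathbb Ee^{\xi X(t)}=e^{t\pi(\xi)}<\infty$ for all $\xi\in\mathbb R$.

The goods form a probability space $(I,\nu)$. For a family $z=(z_i)$ we write

$$\bar z\triangleq\int z_i\,\nu(di),\qquad \langle z\rangle\triangleq\exp\int\log z_i\,\nu(di)$$

for its arithmetic and geometric mean. Good $i$ has a rate of decay $\beta_i\in(0,\infty]$ and the state price

$$\psi_i(t)\triangleq\exp\big(-\theta_iX(t)-(r_i+\pi(-\theta_i))t\big).\tag{1}$$

All parameters are measurable in $i$. We call good $i$ *durable* if $\beta_i<\infty$ and *perishable* otherwise. If $\theta_i\equiv\theta$ and $r_i\equiv r$, we speak of a *common price* $\psi$.

Fix a rate of time preference $\delta\in\mathbb R$ and an exponent $\alpha\in(-\infty,1)\setminus\{0\}$. Throughout we impose

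**Assumption 1** *The $\theta_i$ and $r_i$ are bounded, $r_i\ge0$, and there is $\varepsilon>0$ such that*

$$\beta_i\ge\varepsilon,\qquad\theta_i\ge\varepsilon,\qquad\theta_i+\frac{\alpha\bar\theta}{1-\alpha}\ge\varepsilon\qquad(i\in I).$$

**Remark 1.1** *The last condition says that a time–additive agent would consume more of every good when $X$ is high. It is no additional restriction if $\alpha>0$ or if the price is common. We omit logarithmic felicity because it splits the problem into one–good problems.*

A *consumption plan* is a family $C=(C_i)$ of nondecreasing, rightcontinuous processes with $C_i(0-)=0$, jointly measurable in $i$ and with respect to the optional $\sigma$–field. For a durable good, the level of satisfaction is

$$Y_i(t)\triangleq\eta_ie^{-\beta_it}+\int_{[0,t]}\beta_ie^{-\beta_i(t-s)}\,dC_i(s),$$

where the initial levels $\eta_i\ge0$ are bounded in $i$. For a perishable good we require $dC_i=Y_i\,dt$ and put $\eta_i=0$.

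Markets are complete, so that a plan can be bought at the price

$$\Psi(C)\triangleq\int\Psi_i(C_i)\,\nu(di),\qquad\Psi_i(C_i)\triangleq\mathbb E\int_{[0,\infty)}\psi_i\,dC_i .$$

For finitely many goods, the weights $\nu$ in this formula merely fix the units of the goods. Since $e^{r_it}\psi_i(t)$ is a martingale, Fubini's theorem and optional projection give

$$\Psi_i(C_i)+\frac{\eta_i}{\beta_i}=\Big(1+\frac{r_i}{\beta_i}\Big)\,\mathbb E\int_0^\infty\psi_i(t)Y_i(t)\,dt.\tag{2}$$

If $\Psi(C)<\infty$, then $\langle\psi\rangle\langle Y\rangle\le\int\psi_iY_i\,\nu(di)$ is finite $\mathbb P\otimes dt$–a.e., and the expected utility

$$V(C)\triangleq\mathbb E\int_0^\infty e^{-\delta t}\,\frac1\alpha\langle Y(t)\rangle^\alpha\,dt$$

is well defined. An investor with wealth $w>0$ solves

$$v(w)\triangleq\sup\{V(C)\mid\Psi(C)\le w\}.\tag{3}$$

We identify two plans if their components are indistinguishable for $\nu$–a.e. $i$. With one durable good, (3) is the problem of Section 4 in Bank and Riedel (2001). With perishable goods only, it is the time–additive problem.

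# 2 The Candidate Plan

## 2.1 Some Heuristics

Suppose that $X$ moves along a line with slope $c$. The price of good $i$ then grows at the rate

$$p_i(c)\triangleq-\theta_ic-r_i-\pi(-\theta_i).$$

If $e^{-\delta t}\langle Y\rangle^\alpha$ grows at rate $h$, marginal felicity stays proportional to price when $Y_i$ grows at rate $h-p_i(c)$. However, $Y_i$ cannot decay faster than at rate $\beta_i$. This suggests the equations

$$g_i(c)\triangleq\max\{h(c)-p_i(c),-\beta_i\},\qquad h(c)=-\delta+\alpha\int g_i(c)\,\nu(di).\tag{4}$$

**Lemma 2.1** *For every $c$, (4) has a unique solution $h(c)$. There is $L<\infty$, independent of $i$ and $\delta$, such that all difference quotients of $h-p_i$ lie in $[\varepsilon,L]$.*

Proof: The difference quotients of $y\mapsto y-\alpha\int\max\{y-p_i(c),-\beta_i\}\,\nu(di)$ lie between $1$ and $1-\alpha$. So $h(c)$ exists, is unique, and is continuous in $\delta$.

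Let $d$ be a difference quotient of $h$. By (4), $d=\alpha\int\rho_i(d+\theta_i)\,\nu(di)$ for some measurable $\rho_i\in[0,1]$. The number $d_0\triangleq\alpha\bar\theta/(1-\alpha)$ solves the same equation with $\rho_i\equiv1$. Therefore

$$(1-\alpha\bar\rho)\,d=\alpha\int\rho_i\theta_i\,\nu(di),\qquad(1-\alpha\bar\rho)(d_0-d)=\alpha\int(1-\rho_i)(d_0+\theta_i)\,\nu(di).$$

Both integrals are nonnegative by Assumption 1, so $d$ lies between $0$ and $d_0$. Hence $d+\theta_i$ lies between $\theta_i$ and $\theta_i+d_0$. □

For a durable good, the function $f_i\triangleq h-p_i+\beta_i$ thus has a unique zero $c_i$, which we call the *critical slope* of the good. For every good put $\chi_i\triangleq(p_i-\beta_i-h)^+$; this is zero for perishable goods. We have

$$h-g_i=p_i-\chi_i,\qquad\text{and for durable goods}\qquad g_i=f_i^+-\beta_i,\quad\chi_i=f_i^-.\tag{5}$$

Moreover, $|g_i|\le|h-p_i|$, so the $g_i$ grow at most linearly, uniformly in $i$.

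A Lévy path need not have a slope to which the functions $g_i$ could be applied. We shall apply them to the slope of its concave majorant.

## 2.2 Integrals along the Concave Majorant

For $t>0$, let $\Gamma_t$ be the least concave function on $[0,t]$ which dominates $X$. Since $X$ is RCLL, $\Gamma_t(0+)=0$ and $\Gamma_t(t-)=X(t)\vee X(t-)$. In particular, $\Gamma_t'$ is integrable. For Lipschitz $f:\mathbb R\to\mathbb R$ define

$$J_t(f)\triangleq\int_0^tf(\Gamma_t'(s))\,ds,\qquad J_0(f)\triangleq0.$$

The functional $J_t$ is linear, $J_t(1)=t$, and

$$J_t(p_i)=\log\psi_i(t)\quad\text{whenever $X$ does not jump at $t$.}\tag{6}$$

We also need the running supremum and the drawdown of $X(t)-ct$,

$$S_t(c)\triangleq\sup_{s\le t}\{X(s)-cs\},\qquad Q_t(c)\triangleq S_t(c)-X(t)+ct\ge0.$$

A line dominates $X$ on $[0,t]$ iff it dominates $\Gamma_t$. Hence $S_t(c)=J_t((\cdot-c)^+)$. It follows that $S_t(+\infty)=0$, that $S_t$ and $Q_t$ are Lipschitz in $c$, and that for a.e. $c$

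$$-\partial_cS_t(c)=\mathrm{Leb}\{\Gamma_t'>c\},\qquad\partial_cQ_t(c)=\mathrm{Leb}\{\Gamma_t'<c\}.\tag{7}$$

By Fubini's theorem, $J_t(f)=tf(0)-\int f'(c)\{\partial_cS_t(c)+t1_{\{c<0\}}\}\,dc$. So $J(f)$ is optional and depends measurably on parameters in $f$.

For $s\le t$, we write $J_{s,t}$, $S_{s,t}$, $Q_{s,t}$ for the same objects formed from the path $X(s+\cdot)-X(s)$ on $[0,t-s]$.

**Lemma 2.2** *For every durable good $i$ and all $s\le t$, the following hold pathwise.*

*(i) We have*

$$\varepsilon\{S_t(c_i)-S_s(c_i)\}\le J_t(f_i^+)-J_s(f_i^+)\le L\{S_t(c_i)-S_s(c_i)\}.$$

*Thus $J(f_i^+)$ is nondecreasing and rightcontinuous. Its measure is equivalent to $dS(c_i)$ and is carried by $\{s\mid Q_s(c_i)=0\}$.*

*(ii) We have $J_t(\chi_i)\ge J_{s,t}(\chi_i)$, with equality if $Q_s(c_i)=0$.*

Proof: From (7) and Fubini's theorem,

$$J_t(f_i^+)=-\int_{c_i}^\infty f_i'(c)\,\partial_cS_t(c)\,dc,\qquad J_t(\chi_i)=\int_{-\infty}^{c_i}f_i'(c)\,\partial_cQ_t(c)\,dc.\tag{8}$$

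Splitting the supremum at time $s$ gives, as functions of $c$,

$$S_t-S_s=(S_{s,t}-Q_s)^+,\qquad Q_t-Q_{s,t}=(Q_s-S_{s,t})^+.\tag{9}$$

Here $S_{s,t}$ is nonincreasing in $c$ and $Q_s$ is nondecreasing.

Hence $S_t-S_s$ is nonincreasing and vanishes at $+\infty$. Since $\varepsilon\le f_i'\le L$, (8) yields the estimate in (i). The supremum $S(c_i)$ is locally constant at times $s$ where $Q_s(c_i)$ and $Q_{s-}(c_i)$ are both positive, and it can jump only where $Q_s(c_i)=0$. As $Q(c_i)$ has only countably many jumps, $dS(c_i)$ is carried by $\{Q(c_i)=0\}$.

Likewise, $Q_t-Q_{s,t}$ is nondecreasing, and (8) yields the inequality in (ii). If $Q_s(c_i)=0$, then $Q_s$ vanishes on $(-\infty,c_i]$. By (9), so does $Q_t-Q_{s,t}$, and equality holds. □

Part (i) will show that our candidate is a consumption plan. Part (ii) says that $J(\chi_i)$ starts afresh whenever good $i$ is bought, even if the agent holds other goods in excess at that time.

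The next lemma allows us to compute prices and utilities.

**Lemma 2.3** *For every Lipschitz function $f$,*

$$Z(f)\triangleq\mathbb E\int_0^\infty e^{J_t(f)}\,dt=\exp\int_0^\infty\Big(\mathbb Ee^{tf(X(t)/t)}-e^{-t}\Big)\frac{dt}t\in(0,\infty].\tag{10}$$

*This quantity is finite if $\mathbb Ee^{tf(X(t)/t)}$ decays exponentially as $t\uparrow\infty$.*

Proof: Let $\tau$ be an independent exponential time with mean one. Consider a Poisson point process $(t_n,x_n)$ with intensity $t^{-1}e^{-t}\,dt\,\mathbb P(X(t)\in dx)$. Arrange segments of length $t_n$ and height $x_n$ in order of decreasing slope. By Corollary 12 in González Cázares and Mijatović (2022), which holds for every Lévy process, the resulting concave function has the law of $\Gamma_\tau$. Consequently

$$Z(f)=\mathbb Ee^{J_\tau(f+1)}=\mathbb E\exp\sum_nt_n\{f(x_n/t_n)+1\}.$$

We have $|tf(x/t)|\le|f(0)|t+\mathrm{Lip}(f)|x|$. So the sum converges absolutely and, by the Cauchy–Schwarz inequality,

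$$\mathbb E\big|e^{tf(X(t)/t)}-1\big|\le\text{const.}\,\sqrt t\qquad(t\le1),\tag{11}$$

with a constant that depends on $f$ only through bounds for $|f(0)|$ and $\mathrm{Lip}(f)$. The exponential formula for Poisson processes gives (10), and (11) shows that the integral converges at zero. □

# 3 The Solution for Zero Initial Satisfaction

Put $H(t)\triangleq\exp\big(t\,h(X(t)/t)\big)$ and define

$$\Lambda\triangleq\exp\int_0^\infty\big(\mathbb EH(t)-e^{-t}\big)\frac{dt}t,$$

$$\kappa_i\triangleq\Big(1+\frac{r_i}{\beta_i}\Big)\exp\int_0^\infty\mathbb E\big(e^{-\beta_it}\psi_i(t)-H(t)\big)^+\frac{dt}t .$$

For perishable goods this means $\kappa_i=1$. Finally, let

$$\hat\delta\triangleq\alpha\int\{r_i+\pi(-\theta_i)\}\,\nu(di)+(1-\alpha)\,\pi\Big(\frac{\alpha\bar\theta}{1-\alpha}\Big).$$

Our main result is

**Theorem 3.1** *Let Assumption 1 hold, and suppose that $\eta\equiv0$ and $\delta>\hat\delta$. Then problem (3) has a unique solution $C^*$. Its levels of satisfaction are*

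$$Y_i^*(t)=\frac w{\kappa_i\Lambda}\exp\left(\int_0^tg_i(\Gamma_t'(s))\,ds\right).\tag{12}$$

*Every component has the price $\Psi_i(C_i^*)=w$, and the indirect utility is*

$$v(w)=\frac{w^\alpha}\alpha\,\Lambda^{1-\alpha}\langle\kappa\rangle^{-\alpha}.\tag{13}$$

## 3.1 First Order Conditions

We prepare the proof by identifying the constants. Let $h_0\triangleq-(\delta+\alpha\bar p)/(1-\alpha)$; this solves (4) when all goods are perishable. Direct calculation gives

$$\mathbb Ee^{th_0(X(t)/t)}=e^{-(\delta-\hat\delta)t/(1-\alpha)},\qquad(1-\alpha)(h-h_0)=\alpha\bar\chi.\tag{14}$$

**Lemma 3.2** *(i) If $\delta>\hat\delta$, then $\Lambda=Z(h)<\infty$. If also $\alpha>0$, then $\Lambda\ge(1-\alpha)/(\delta-\hat\delta)$.*

*(ii) We have $1\le\kappa_i\le\text{const.}$, uniformly in $i$ and locally uniformly in $\delta$. For durable goods,*

$$\frac1{\kappa_i}=\mathbb E\int_0^\infty\beta_ie^{-\beta_it}\psi_i(t)e^{-J_t(\chi_i)}\,dt.\tag{15}$$

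Proof: (i) The identity $\Lambda=Z(h)$ is (10). If $\alpha<0$, then $h\le h_0$ by (14), and $Z(h_0)=(1-\alpha)/(\delta-\hat\delta)$ is finite. If $\alpha>0$, then $h\ge h_0$, which gives the lower bound. In this case we rewrite (14) as

$$h=(1-\alpha)h_0+\alpha\int\max\{h,p_i-\beta_i\}\,\nu(di).$$

Convexity of the exponential function yields

$$H(t)\le(1-\alpha)e^{th_0(X(t)/t)}+\alpha H(t)+\alpha\int e^{-\beta_it}\psi_i(t)\,\nu(di).$$

After subtracting $\alpha H(t)$, we see that $\mathbb EH(t)$ decays exponentially.

(ii) The expectation in the definition of $\kappa_i$ is at most $e^{-\varepsilon t}$. It is also at most $\mathbb E|\psi_i(t)-1|+\mathbb E|H(t)-1|$, which is $O(\sqrt t)$ by (11), with the required uniformity by Lemma 2.1. This proves the bounds.

By (6), the right side of (15) equals $\beta_iZ(\min\{p_i-\beta_i,h\})$. Apply (10) to this function and to $p_i-\beta_i$, and divide. Since $Z(p_i-\beta_i)=1/(r_i+\beta_i)$, we obtain (15). □

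The next two results allow any initial levels $\eta$. We call a measurable process $x_i$ a *slack* for $C_i^*$ in the following cases. If good $i$ is perishable, we require $x_i=0$. If it is durable, we require that almost surely

$$x_i(t)\ge J_{s,t}(\chi_i)\qquad(0\le s\le t),\tag{16}$$

and that for $dC_i^*$–a.e. $s$ equality holds for all $t\ge s$. Note that a slack is nonnegative.

**Lemma 3.3** *If $x_i$ is a slack for $C_i^*$, then every $C_i$ satisfies*

$$\kappa_i\,\mathbb E\int_0^\infty\psi_i(t)e^{-x_i(t)}\{Y_i(t)-\eta_ie^{-\beta_it}\}\,dt\le\Psi_i(C_i),$$

*with equality for $C_i=C_i^*$.*

Proof: For a perishable good the two sides coincide. For a durable good, Fubini's theorem and (16) bound the left side by $\kappa_i\mathbb E\int\psi_i(s)F(s)\,dC_i(s)$, where

$$F(s)\triangleq\int_s^\infty\beta_ie^{-\beta_i(t-s)}\frac{\psi_i(t)}{\psi_i(s)}e^{-J_{s,t}(\chi_i)}\,dt.$$

The bound is attained for $C_i^*$. Now $F(s)$ is a fixed functional of $X(s+\cdot)-X(s)$. By the strong Markov property and (15), the optional projection of $F$ is the constant $1/\kappa_i$. Since $\psi_i\,dC_i$ is an optional random measure, we may replace $F$ by this constant. □

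**Proposition 3.4** *Let $C^*$ be a plan with finite price, with slacks $x_i$, and with $0<\langle Y^*\rangle<\infty$. Suppose there is $M>0$ such that, for every $i$,*

$$e^{-\delta t}\frac{\langle Y^*(t)\rangle^\alpha}{Y_i^*(t)}=M\kappa_i\psi_i(t)e^{-x_i(t)}\qquad\mathbb P\otimes dt\text{–a.e.}\tag{17}$$

*Then $C^*$ is the unique maximizer of $V-M\Psi$ among plans with finite price. In particular, it is the unique solution of (3) for $w=\Psi(C^*)$.*

Proof: Denote the process in (17) by $m_i$, and let $C$ have finite price. Since $m_i\le\text{const.}\,\psi_i$, (2) shows that $m_iY_i$ and $m_iY_i^*$ are $\nu\otimes\mathbb P\otimes dt$–integrable. In particular, $V(C^*)$ is finite.

For $z\triangleq\langle Y\rangle/\langle Y^*\rangle$, concavity and Jensen's inequality give

$$\frac{z^\alpha-1}\alpha\le z-1\le\int\Big(\frac{Y_i}{Y_i^*}-1\Big)\nu(di).$$

Equality holds throughout only if $Y_i=Y_i^*$ for $\nu$–a.e. $i$. Multiply by $e^{-\delta t}\langle Y^*\rangle^\alpha$ and integrate. With Lemma 3.3 we get

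$$V(C)-V(C^*)\le\int\mathbb E\int_0^\infty m_i(Y_i-Y_i^*)\,dt\,\nu(di)\le M\{\Psi(C)-\Psi(C^*)\}.$$

The first inequality is strict unless $Y=Y^*$ almost everywhere, that is, unless $C=C^*$. □

**Proof of Theorem 3.1** Define $Y^*$ by (12). For a durable good, (5) gives

$$e^{\beta_it}Y_i^*(t)=\frac w{\kappa_i\Lambda}e^{J_t(f_i^+)}.$$

By Lemma 2.2 (i), this adapted process is nondecreasing and rightcontinuous. Hence $Y_i^*$ is the level of satisfaction of

$$dC_i^*(t)\triangleq\beta_i^{-1}e^{-\beta_it}\,d\big(e^{\beta_it}Y_i^*(t)\big),\qquad Y_i^*(0-)\triangleq0.$$

This measure, including its atom at zero, is carried by $\{Q(c_i)=0\}$. For a perishable good put $dC_i^*\triangleq Y_i^*\,dt$. By Lemma 2.2 (ii), $x_i\triangleq J(\chi_i)$ is a slack for $C_i^*$.

Equations (5) and (6) show that

$$\kappa_i\psi_i(t)e^{-x_i(t)}Y_i^*(t)=\frac w\Lambda e^{J_t(h)}\quad\text{for a.e. }t.$$

Thus Lemma 3.3 gives $\Psi_i(C_i^*)=wZ(h)/\Lambda=w$. On the other hand, $\alpha\bar g=h+\delta$ and Fubini's theorem yield

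$$e^{-\delta t}\langle Y^*(t)\rangle^\alpha=\Big(\frac w{\langle\kappa\rangle\Lambda}\Big)^\alpha e^{J_t(h)}.$$

The last two displays give (17) with $M=\langle\kappa\rangle^{-\alpha}(\Lambda/w)^{1-\alpha}$, so Proposition 3.4 applies. Integrating the last display gives (13). □

**Remark 3.5** *Let the price be common and $\alpha\in(0,1)$. Under the risk–neutral measure, $V-M\Psi$ is the value of a firm with operating profit $e^{-\delta t}\psi(t)^{-1}\langle Y(t)\rangle^\alpha/\alpha$ and linear investment costs. So we have also solved the irreversible investment problem of a new Cobb–Douglas firm whose capital goods depreciate at different rates.*

## 3.2 Well–Posedness

The threshold $\hat\delta$ does not involve the rates of decay. The next result shows that it is sharp.

**Theorem 3.6** *Let $\eta\equiv0$ and $\delta\le\hat\delta$. Then $v(w)=+\infty$ if $\alpha>0$, and $v(w)=-\infty$ if $\alpha<0$.*

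Proof: For $\alpha>0$, the value is nonincreasing in $\delta$. By (13) and Lemma 3.2, it tends to $+\infty$ as $\delta\downarrow\hat\delta$.

For $\alpha<0$, Young's inequality gives

$$e^{-\delta t}\frac{\langle Y(t)\rangle^\alpha}\alpha\le\frac{1-\alpha}\alpha e^{th_0(X(t)/t)}+\langle\psi(t)\rangle\langle Y(t)\rangle.$$

For a plan with finite price, the last term is integrable by (2). The first term on the right has integral $-\infty$ by (14). □

Since $v$ is nondecreasing in $\eta$, the case of one good confirms the conjecture on $\delta=\hat\delta$ in Remark 4.17 of Bank and Riedel (2001).

## 3.3 The Pattern of Purchases

**Theorem 3.7** *In the setting of Theorem 3.1, let $\mu\triangleq\mathbb EX(1)$. The following hold almost surely.*

*(i) For a durable good, $dC_i^*$ is equivalent to $dS(c_i)$ on $(0,\infty)$. If $i,j$ are durable and $c_j\le c_i$, then $dC_i^*\ll dC_j^*$.*

*(ii) A durable good is bought at arbitrarily late times if $c_i\le\mu$. It has a finite last time of purchase if $c_i>\mu$.*

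*(iii) For every good, $t^{-1}\log Y_i^*(t)\to g_i(\mu)$ as $t\uparrow\infty$.*

*With a common price, the critical slopes are strictly decreasing in $\beta_i$ and are given by*

$$c_i=\frac1\theta\Big(\delta-r-\pi(-\theta)-\beta_i+\alpha\int(\beta_i\wedge\beta_j)\,\nu(dj)\Big).\tag{18}$$

Proof: The first claim in (i) follows from Lemma 2.2 (i). The second holds because $dS(c_i)\le dS(c_j)$ by (9), and both goods are bought in a gulp at time zero.

The process $X(t)-c_it$ is unbounded from above if $c_i\le\mu$, and tends to $-\infty$ otherwise. This gives (ii).

For (iii), the law of large numbers yields

$$|J_t(g_i)-tg_i(\mu)|\le LJ_t(|\cdot-\mu|)\le L\{S_t(\mu)+Q_t(\mu)\}=o(t).$$

With a common price, write $p$ for $p_i$. Then $h(c_i)-p(c_i)=-\beta_i$, and so $g_j(c_i)=-(\beta_i\wedge\beta_j)$. Inserting this into (4) gives (18). Monotonicity follows from $\alpha<1$. □

**Remark 3.8** *(i) Suppose that the goods with $c_i>\mu$ have positive weight. By (14), abandoning them changes the long–run growth rate of all the other goods, perishable ones included. Compared with the time–additive model, this rate is shifted by $\alpha\bar\chi(\mu)/(1-\alpha)$.*

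*(ii) Let the price be common, and let the goods be indexed by $\beta$ in an interval. By (12), the right derivative of $\beta\mapsto\log(\kappa_\beta Y_\beta^*(t))$ is $-\mathrm{Leb}\{\Gamma_t'<c_\beta\}$. Hence the current levels of satisfaction record every face of $\Gamma_t$ whose slope lies in the interior of the range of critical slopes.*

# 4 Finitely Many Goods

From now on $I=\{1,\dots,n\}$, all weights $\nu_i$ are positive, all goods are durable, and $\delta>\hat\delta$.

## 4.1 Product Formulae

The most explicit results hold under

**Assumption 2** *The price is common, and $\beta_1<\dots<\beta_n$.*

In this case $c_1>\dots>c_n$. Put $c_0\triangleq+\infty$, $c_{n+1}\triangleq-\infty$, and

$$\gamma_k\triangleq1-\alpha\sum_{j>k}\nu_j,\qquad\sigma_k\triangleq\theta/\gamma_k\qquad(0\le k\le n).$$

Between $c_{k+1}$ and $c_k$ we have $g_j=-\beta_j$ for $j\le k$ and $g_j=h-p$ for $j>k$. By (4), $h$ agrees there with the affine function

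$$h_k\triangleq\Big(1-\frac1{\gamma_k}\Big)p-\frac1{\gamma_k}\Big(\delta+\alpha\sum_{j\le k}\nu_j\beta_j\Big).$$

So each $f_i$ has slope $\sigma_k$ on that interval. With $S_t(c_0)=0$, (8) turns (12) into

$$Y_i^*(t)=Y_i^*(0)\exp\Big(-\beta_it+\sum_{j\le i}\sigma_{j-1}\{S_t(c_j)-S_t(c_{j-1})\}\Big).\tag{19}$$

The constants can be expressed through the risk–neutral Wiener–Hopf factors

$$\varphi_j(z)\triangleq(r+\beta_j)\,\mathbb E\int_0^\infty e^{-\beta_jt}\psi(t)e^{zS_t(c_j)}\,dt.$$

**Proposition 4.1** *Let Assumption 2 hold, and let $\eta\equiv0$ and $\delta+\alpha\bar\beta>0$. Then the initial gulps are $C_i^*(0)=w/K_i$, where*

$$K_i\triangleq\beta_i\kappa_i\Lambda=\varphi_i(\sigma_{i-1})\prod_{j<i}\frac{\varphi_j(\sigma_{j-1})}{\varphi_j(\sigma_j)},\qquad\Lambda=\frac1{\delta+\alpha\bar\beta}\prod_{j\le n}\frac{\varphi_j(\sigma_{j-1})}{\varphi_j(\sigma_j)}.$$

Proof: Put $u_i\triangleq p+g_i=\max\{p-\beta_i,h\}$. From (2) and $\Psi_i(C_i^*)=w$ we get $Z(u_i)=K_i/(r+\beta_i)$. For goods $j\in\{k,k+1\}$ put

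$$u_{j,k}\triangleq\max\{p-\beta_j,h_k\}=p-\beta_j+\sigma_k(\cdot-c_j)^+.$$

Then $Z(u_{j,k})=\varphi_j(\sigma_k)/(r+\beta_j)$. Since $u_1=u_{1,0}$, we have $K_1=\varphi_1(\sigma_0)$.

The numbers $Z(u_{j,k})$ are also finite for $k\ge1$. If $\alpha>0$, then $h$ is convex, so $u_{j,k}\le u_j$. If $\alpha<0$, then $\gamma_k\ge1$, and Jensen's inequality gives $\mathbb Ee^{th_k(X(t)/t)}\le e^{-(\delta+\alpha\bar\beta)t/\gamma_k}$.

Let $i<n$. On $(-\infty,c_i]$ we have $u_{i+1}=u_{i+1,i}$ and $u_{i,i}=u_i$. On $[c_i,\infty)$ we have $u_{i+1}=u_i$ and $u_{i,i}=u_{i+1,i}$. Hence (10) yields

$$Z(u_{i+1})Z(u_{i,i})=Z(u_i)Z(u_{i+1,i}),$$

that is, $K_{i+1}=K_i\,\varphi_{i+1}(\sigma_i)/\varphi_i(\sigma_i)$. Splitting at $c_n$ in the same way gives $Z(h)Z(u_{n,n})=Z(u_n)Z(h_n)$. Since $h_n\equiv-(\delta+\alpha\bar\beta)$, this is the formula for $\Lambda$. □

## 4.2 Positive Initial Satisfaction

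By (12), an agent who starts from nothing makes $\kappa_iY_i(0)$ equal for all goods. The closed form persists if, by this standard, no good is initially more abundant than a more durable one.

**Theorem 4.2** *Let Assumption 2 hold, and let $\kappa_1\eta_1\ge\dots\ge\kappa_n\eta_n$. For $\lambda>0$ put*

$$a_i\triangleq\log^+\frac{\kappa_i\eta_i}\lambda,\qquad d_i\triangleq\sum_{j=i}^n\frac{a_j-a_{j+1}}{\sigma_j},\qquad R_i(t)\triangleq(S_t(c_i)-d_i)^+,$$

*with $a_{n+1}\triangleq0$ and $R_0\triangleq0$. For every $w>0$ there is $\lambda>0$ such that the unique solution of (3) has the levels*

$$Y_i(t)=\Big(\eta_i\vee\frac\lambda{\kappa_i}\Big)\exp\Big(-\beta_it+\sum_{j\le i}\sigma_{j-1}\{R_j(t)-R_{j-1}(t)\}\Big).\tag{20}$$

For $n=1$ the ordering condition is void, and we recover the solution of Bank and Riedel (2001). For arbitrary initial levels we do not obtain a closed form from time zero on. If $\alpha>0$, however, the initial levels affect the composition of the plan only up to a first passage time. This does not require Assumption 2.

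**Theorem 4.3** *Let $\alpha\in(0,1)$, and let $C$ solve (3) for arbitrary $\eta$ and $w>0$. Then there are constants $w',b>0$ such that its levels of satisfaction equal (12), with $w'$ in place of $w$, at all times*

$$t\ge\tau\triangleq\inf\{s\mid S_s(\max\nolimits_ic_i)\ge b\}.$$

*The time $\tau$ is almost surely finite if $\max_ic_i\le\mathbb EX(1)$.*

Both theorems rest on a variant of our construction in which the running suprema have a head start. Let $D:\mathbb R\to[0,\infty)$ be bounded, nondecreasing, Lipschitz, and zero near $-\infty$. Define

$$a_i^D\triangleq\int_{-\infty}^{c_i}f_i'D'\,dc,\qquad J_t^D(f)\triangleq J_t(f)+\int f'(c)\,\partial_c(D\wedge S_t)(c)\,dc.$$

**Lemma 4.4** *Let $\lambda>0$, and suppose that $a_i^D=\log^+(\kappa_i\eta_i/\lambda)$ for all $i$. Then*

$$Y_i^D(t)\triangleq\frac\lambda{\kappa_i}\exp\big(a_i^D+J_t^D(g_i)\big)$$

*are the levels of a plan which satisfies the conditions of Proposition 3.4, with*

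$$x_i=a_i^D+J^D(\chi_i),\qquad M=\lambda^{\alpha-1}\langle\kappa\rangle^{-\alpha}\exp\Big(\alpha\sum_i\nu_ia_i^D\Big).$$

Proof: The function $D\wedge S_t$ is unimodal and vanishes at $\pm\infty$. Hence the linear functional $J_t^D$ agrees with $J_t$ on affine functions, and

$$|J_t^D(f)-J_t(f)|\le2\,\mathrm{Lip}(f)\sup D.\tag{21}$$

So (17) follows from (4)–(6) as in the proof of Theorem 3.1.

Put $S_t^D\triangleq(S_t-D)^+$ and $Q_t^D\triangleq Q_t+(D-S_t)^+$. The latter is nondecreasing in $c$. Formulae (8) and (9) become

$$J_t^D(f_i^+)=-\int_{c_i}^\infty f_i'\,\partial_cS_t^D\,dc,\qquad x_i(t)=\int_{-\infty}^{c_i}f_i'\,\partial_cQ_t^D\,dc,$$

$$S_t^D-S_s^D=(S_{s,t}-Q_s^D)^+,\qquad Q_t^D-Q_{s,t}=(Q_s^D-S_{s,t})^+.$$

The proof of Lemma 2.2 now shows that $J^D(f_i^+)$ is nondecreasing and rightcontinuous, with its measure carried by $\{Q^D(c_i)=0\}$. It also shows that (16) holds, with equality if $Q_s^D(c_i)=0$.

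We have $Y_i^D(0)=\eta_i\vee(\lambda/\kappa_i)$. An initial gulp occurs only if $a_i^D=0$, and then $Q_0^D(c_i)=D(c_i)=0$. Thus $Y^D$ comes from a plan with slacks $x_i$. By (21), $Y_i^D\le\text{const.}\,Y_i^*$, so this plan has finite price by (2). □

**Proof of Theorem 4.2** By hypothesis $a_1\ge\dots\ge a_n\ge0$, so $d_1\ge\dots\ge d_n\ge0$. Let $D$ interpolate linearly between the values $D(c_n-1)=0$ and $D(c_i)=d_i$, and let it be constant beyond the extreme nodes. Then $a_i^D=a_i$, and $Y^D$ is given by (20). Denote its plan by $C^\lambda$ and its multiplier by $M(\lambda)$. By Lemma 4.4, it remains to show that $\Psi(C^\lambda)$ takes every positive value.

This price is continuous in $\lambda$ by (2), (20), (21), and dominated convergence. It tends to infinity with $\lambda$, because the initial gulps do.

As $\lambda\downarrow0$, we have $M(\lambda)=\lambda^{-1}\langle\eta\vee(\lambda/\kappa)\rangle^\alpha\to\infty$. For any $w'>0$, Theorem 3.1 provides a plan $C'$ with price $w'$ and $V(C')>-\infty$. Optimality of $C^\lambda$ and of $C^1$ for their respective multipliers gives

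$$M(\lambda)\{\Psi(C^\lambda)-w'\}\le V(C^\lambda)-V(C')\le V(C^1)+M(1)\Psi(C^\lambda)-V(C').$$

Hence $\limsup_{\lambda\downarrow0}\Psi(C^\lambda)\le w'$, and $w'$ was arbitrary. □

**Proof of Theorem 4.3** We use the lattice argument of Topkis (1978).

1. Initial levels $\eta$ can be bought by initial gulps. So the value function $v$ lies between the expression (13) at $w$ and the same expression at $w+\sum_i\nu_i\eta_i/\beta_i$. It is therefore finite and unbounded. Being concave and nondecreasing, it has a supergradient $M>0$ at $w$, and $C$ maximizes $V-M\Psi$.

   By (2), the levels $Y$ of $C$ then maximize
   $$\mathcal L(Y)\triangleq\mathbb E\int_0^\infty\Big(e^{-\delta t}\frac{\langle Y\rangle^\alpha}\alpha-M\sum_i\nu_i\Big(1+\frac{r_i}{\beta_i}\Big)\psi_iY_i\Big)dt$$
   over the set $\mathcal Y(\eta)$. This set consists of the adapted $Y$ with finite price for which each $e^{\beta_it}Y_i(t)$ is nondecreasing, rightcontinuous, and at least $\eta_i$.

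2. Let $\eta'\le\eta''$, and let $Y'$ and $Y''$ maximize $\mathcal L$ over $\mathcal Y(\eta')$ and $\mathcal Y(\eta'')$. Then $Y'\wedge Y''\in\mathcal Y(\eta')$ and $Y'\vee Y''\in\mathcal Y(\eta'')$. For $\alpha>0$, the function $\langle y\rangle^\alpha/\alpha$ is supermodular, so
   $$\mathcal L(Y'\wedge Y'')+\mathcal L(Y'\vee Y'')\ge\mathcal L(Y')+\mathcal L(Y'').$$
   Thus the minimum and the maximum are maximizers as well. If one of the two problems has a unique maximizer, it follows that $Y'\le Y''$.

3. Choose $w'$ such that the plan of Theorem 3.1 has multiplier $M$, and let $Y^*$ be its levels. Next, let $D$ rise linearly from $0$ to $b$ on $[\min_ic_i-1,\min_ic_i]$ and be constant elsewhere. Choose $\lambda$ such that the multiplier in Lemma 4.4 is $M$. Then $a_i^D\ge\varepsilon b$, and $\lambda$ is nondecreasing in $b$. For large $b$ we thus have $Y^D(0)\ge\eta$.

   The processes $Y^*$ and $Y^D$ are the unique maximizers of $\mathcal L$ over $\mathcal Y(0)$ and $\mathcal Y(Y^D(0))$. Step 2 gives $Y^*\le Y\le Y^D$.

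4. For $t\ge\tau$ we have $Q_t^D=Q_t$ on $(-\infty,\max_ic_i]$. So $Y^*$ and $Y^D$ have the same slacks at these times. Since $\alpha\ne1$, equations (17) determine the levels from $M$ and the slacks. Hence $Y^D=Y^*$ at almost all $t\ge\tau$, and by rightcontinuity at all of them. The last assertion follows as in Theorem 3.7 (ii). □

## 4.3 Case Studies

In both examples, Assumption 2 holds and $\eta\equiv0$.

### 4.3.1 Brownian Prices

Let $X$ be a standard Brownian motion, and let $\delta+\alpha\bar\beta>0$. Under the risk–neutral measure, $X(t)-c_jt$ has drift $-(\theta+c_j)$. Its supremum up to an independent exponential time is exponentially distributed. This gives

$$\varphi_j(z)=\frac{\zeta_j}{\zeta_j-z}\quad(z<\zeta_j),\qquad\zeta_j\triangleq\theta+c_j+\sqrt{(\theta+c_j)^2+2(r+\beta_j)}.$$

By Proposition 4.1, the solution is elementary for every $n$. For two goods it reads

$$Y_1^*(t)=\beta_1w\Big(1-\frac{\sigma_0}{\zeta_1}\Big)e^{\sigma_0S_t(c_1)-\beta_1t},$$

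$$Y_2^*(t)=\beta_2w\,\frac{(1-\sigma_0/\zeta_1)(1-\sigma_1/\zeta_2)}{1-\sigma_1/\zeta_1}\,e^{\sigma_1S_t(c_2)+(\sigma_0-\sigma_1)S_t(c_1)-\beta_2t},$$

where $\sigma_0=\theta/(1-\alpha)$ and $\sigma_1=\theta/(1-\alpha\nu_2)$.

Up to a constant factor, the more durable good is bought as if it were the only one. Its purchases enter the level of the other good through the coefficient $\sigma_0-\sigma_1$, which has the sign of $\alpha$. After time zero, both goods are consumed in a singular way.

### 4.3.2 Poisson Prices

Let $N$ be a Poisson process with intensity $\ell$. For $X=N$, prices jump downward, and Theorem 3.7 sorts the goods into three classes.

- If $c_i<0$, good $i$ is consumed at a positive rate at all times, and in a gulp at every shock.
- If $0\le c_i\le\ell$, it is consumed only in gulps, and infinitely often.
- If $c_i>\ell$, it is consumed in finitely many gulps.

By (18), the classes are ordered by durability. If $\delta>r+\pi(-\theta)+\theta\ell$, all three occur for the same agent, provided the $\beta_i$ are suitably spread.

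For $X=-N$, prices jump upward. Goods with $c_i\ge0$ are bought only at time zero. After their initial gulps, the remaining goods are consumed at rates. Every shock interrupts all purchases, and the agent resumes them in the order of increasing durability. Goods with $-\ell<c_i<0$ are resumed only finitely many times.
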